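# THE PRICE OF MOVING ONLY THE BIASES IN THE NEURAL TANGENT REGIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the neural tangent kernel (NTK) regime, each node of a shallow ReLU network moves a distance of order $1/\sqrt m$ from its Gaussian initialization. This paper determines how much farther the nodes must move to compute the same function, to accuracy $\epsilon$, if only their biases may change. On the unit ball of any fixed dimension $d\ge2$, the worst-case factor is $\Theta(\ln(1/\epsilon))$. In high dimension it is $\widetilde\Theta(\epsilon^{-1/2})$, and a linear function already forces this. On the ball of radius $R$, the exponent $1/2$ becomes $\arcsin\xi/\arccos\xi$, where $\xi=R^2/(1+R^2)$. Normalizing the inputs removes the power law: on the unit sphere the factor is $O(\ln^{3/2}(1/\epsilon))$, with a constant independent of dimension. The upper bounds come from an explicit random rotation which turns any transport mapping into one that moves only the bias. The lower bounds use Riesz products and the three lines theorem.

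## 1 MAIN RESULT AND OVERVIEW

Take a shallow ReLU network which has moved away from its initialization,

$$f_{\tilde v}(x):=\frac{\alpha}{\sqrt m}\sum_{j=1}^m s_j\,\sigma\big((\tilde w_j+\tilde v_j)^\top\tilde x\big),\qquad \tilde x:=(x,1)\in\mathbb R^{d+1}.\tag{1.1}$$

Here $\sigma(z)=\max\{0,z\}$, the signs $s_j$ are uniform, the $\tilde w_j=(w_j,b_j)$ are independent standard Gaussians, and $\alpha>0$ is an output scale. Ji et al. (2020) describe the NTK regime through *transport mappings* $\mathcal T:\mathbb R^{d+1}\to\mathbb R^{d+1}$. At large width, the increments $\tilde v_j=s_j\mathcal T(\tilde w_j)/(\alpha\sqrt m)$ change the network's output by

$$F_{\mathcal T}(x):=\mathbb E\,\mathcal T(\tilde w)^\top\tilde x\,\mathbb 1[\tilde w^\top\tilde x\ge0].\tag{1.2}$$

The quantity $\|\mathcal T\|_\infty:=\sup_{\tilde w}\|\mathcal T(\tilde w)\|$ controls both the distance moved and the width in their bounds.

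Their Fourier construction has a curious feature: the first $d$ coordinates of $\mathcal T$ are zero, so only the biases move. What are the other $d$ coordinates worth? That is, if some transport with $\|\mathcal T\|_\infty\le1$ computes a function, how large must a bias-only transport for the *same* function be? Applying their theorem for continuous functions to $F_{\mathcal T}$ gives an upper bound of $\epsilon^{-O(d)}$.

**Contribution.** This work answers the question with matching bounds on the ball, up to constants in fixed dimension and up to logarithms in high dimension.

- In fixed dimension $d\ge 2$, the weights are worth exactly one logarithm.
- In high dimension they are worth a power of $1/\epsilon$, with an explicit exponent.
- The power law is due to variation in the input norm. For normalized inputs, $m$ biases can do the work of all $(d+1)m$ parameters at a polylogarithmic cost in movement.

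### 1.1 Main result

Let $G$ be the standard Gaussian law and $\phi$ its univariate density. Let $\mathbb B_R^d$ be the closed ball of radius $R$ and $\mathbb S^{d-1}$ the unit sphere. The letters $c,C$ denote positive absolute constants, and $c_R,C_R$ depend only on $R$.

The bias-only transport $(0,\dots,0,p)$ computes

$$H_p(x):=\mathbb E\,p(\tilde w)\,\mathbb 1[\tilde w^\top\tilde x\ge0].$$

For compact $X\subset\mathbb R^d$, define the *price* of moving only the biases as

$$\Lambda(X,\epsilon):=\sup_{\|\mathcal T\|_\infty\le1}\ \inf\Big\{\|p\|_\infty:\ \sup_{x\in X}|F_{\mathcal T}(x)-H_p(x)|\le\epsilon\Big\}.\tag{1.3}$$

**Theorem 1.4.** *Let $L:=\ln(1/\epsilon)$. The following hold for all $\epsilon$ below a threshold which does not depend on $d$ (but may depend on $R$ in part 2).*

1. *(Fixed dimension.) For every $d\ge2$,*
$$cL\le\Lambda(\mathbb B_1^d,\epsilon)\le C^dL.$$
*The factor $C^d$ cannot be replaced by $e^{o(d)}$. For $d=1$, the price is at most $C$.*

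2. *(High dimension.) Let $R>0$, and set $\xi:=R^2/(1+R^2)$ and $\gamma:=\arcsin\xi/\arccos\xi$, so that $\gamma=1/2$ when $R=1$. Then*
$$c_R\,\epsilon^{-\gamma}L^{-C_R}\le\Lambda(\mathbb B_R^d,\epsilon)\le C_R\,\epsilon^{-\gamma}L^2.$$
*The upper bound holds for every $d$. The lower bound holds for $d\ge C_RL^3$, and is witnessed by $F_{\mathcal T}(x)=x_1/2$.*

3. *(Normalized inputs.) For every $d$, $\ \Lambda(\mathbb S^{d-1},\epsilon)\le CL^{3/2}$.*

The same price is the threshold for the finite, nonlinear networks of eq. (1.1). Let $\mathcal N(B)$ be the set of all $f_{\tilde v}$ with $\max_j\|\tilde v_j\|\le B/(\alpha\sqrt m)$, and let $\mathcal N_0(B)$ be the subset in which only biases move. The increments may depend arbitrarily on the whole initialization, as they do after training.

**Theorem 1.5.** *Let $X\subseteq\mathbb B_1^d$ be compact, let $\epsilon,B,M>0$ and $\delta\in(0,1/2)$, and set*

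$$\bar B:=B\max\{1,M\},\qquad\Delta:=C\big(\bar B+\bar B^2/\alpha\big)\sqrt{\ln(1/\delta)/m}.$$

1. *If $M>\Lambda(X,\epsilon)$, then for each probability measure $P$ on $X$, with probability at least $1-\delta$, every network in $\mathcal N(B)$ is within $L_2(P)$ distance $B\epsilon+\Delta$ of $\mathcal N_0(MB)$.*
2. *If $M<\Lambda(X,\epsilon)$, then there is a probability measure $P$ on $X$, not depending on $m$, such that with probability at least $1-\delta$, some network in $\mathcal N(B)$ is at $L_2(P)$ distance at least $B\epsilon-\Delta$ from $\mathcal N_0(MB)$.*

For example, take $B=\alpha=1$ and inputs on the sphere. At width $\widetilde O(\epsilon^{-2})$, in any dimension, every network in $\mathcal N(1)$ can be matched to error $2\epsilon$ from the same initialization by moving only the biases, each by $O(L^{3/2}/\sqrt m)$.

After the related work, Section 2 connects networks with transports, Section 3 constructs the bias-only transports, and Section 4 gives the lower bounds. Section 5 lists open problems. Full proofs are in Appendix A.

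### 1.2 Further related work

**Approximation literature.** The closest work is that of Ji et al. (2020). They regard the bias-only form of their transports as a weakness of the construction, but do not quantify the loss. Classes defined by a uniform bound on a coefficient function go back to Rahimi & Recht (2008).

If transports are measured in $L_2(G)$, then $F_{\mathcal T}$ and $H_p$ range over two reproducing kernel Hilbert spaces. On a sphere of fixed dimension, the corresponding kernels have eigenvalues of the same order, up to parity (Bach, 2017; Bietti & Bach, 2021). These results control mean squares and have dimension-dependent constants, so they show neither the logarithm nor the power law in Theorem 1.4.

**Optimization literature.** The NTK is due to Jacot et al. (2018), and the role of the output scale was explained by Chizat et al. (2019). Training only the biases is a practical fine-tuning method (Ben Zaken et al., 2022). Williams et al. (2025) prove that random networks with learned biases are universal. Their construction switches nodes off, which needs macroscopic movement. Chaudhari & Moura (2026) study the dynamics and the tangent kernel of bias-only training. The present work instead compares bias-only and full movement function by function.

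**Tools from analysis.** The rotation in Section 3.1 is modeled on Pisier's (1988) proof of Meyer's inequalities. The logarithmic lower bound is a relative of Ornstein's (1962) $L_1$ non-inequality. The use of Riesz products with alternating directions for such statements is due to Kazaniecki & Wojciechowski (2014); see also Bonami et al. (2020). Section 4.1 gives a self-contained quantitative version and realizes it through measures on a disc. The extremal function and the three lines argument behind $\gamma$ follow the pattern of classical Bernstein–Walsh theory.

## 2 PASSING BETWEEN NETWORKS AND TRANSPORTS

Sampling turns a transport into a network. Theorem 1.5 also needs the converse: every network near initialization, however its increments were chosen, is close to one given by a transport. Write

$$\mathcal K:=\{F_{\mathcal T}:\|\mathcal T\|_\infty\le1\},\qquad\mathcal K_0:=\{H_p:\|p\|_\infty\le1\},$$

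and let $f_0$ be the network at initialization.

**Lemma 2.1.** *Let $P$ be a probability measure on $\mathbb B_1^d$, let $B>0$, and let $\delta\in(0,1/2)$. With probability at least $1-\delta$, the Hausdorff distance in $L_2(P)$ between $\mathcal N(B)$ and $f_0+B\mathcal K$ is at most*

$$C(B+B^2/\alpha)\sqrt{\ln(1/\delta)/m}.$$

*The same holds for $\mathcal N_0(B)$ and $f_0+B\mathcal K_0$.*

After linearization, the reachable set is an average of $m$ independent random convex sets. The lemma is therefore a dimension-free form of the law of large numbers of Artstein & Vitale (1975).

## 3 CONSTRUCTING BIAS-ONLY TRANSPORTS

Split $\mathcal T=(\mathcal U,p_0)$ into weight and bias parts. Since $\mathbb 1[z\ge0]=(1+\operatorname{sgn}z)/2$ for $z\ne0$,

$$F_{\mathcal T}(x)=H_{p_0}(x)+\tfrac12(\mathbb E\,\mathcal U)^\top x+\tfrac12\mathbb E\,\mathcal U(\tilde w)^\top x\,\operatorname{sgn}(\tilde w^\top\tilde x).\tag{3.1}$$

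The task is to produce the factor $x$ in the last two terms using thresholds alone.

### 3.1 Transports via rotation

Mix the initial weight $\tilde w$ with an independent copy $\tilde w'$, and let $S,S'$ be their preactivations. For $t>0$, except at ties,

$$\tfrac12\big[\operatorname{sgn}(S+tS')+\operatorname{sgn}(S-tS')\big]=\operatorname{sgn}(S)\,\mathbb 1\big[t<|S/S'|\big].\tag{3.2}$$

Integrating against $\mathrm dt/t$ produces the term $-\operatorname{sgn}(S)\ln|S'|$. A mixture of thresholds can therefore compute a *product*, and averaging over $\tilde w'$ can shape the second factor into $x$.

For $\Omega:\mathbb R^{d+1}\to\mathbb R^d$, define

$$J_\Omega(x):=-\mathbb E\,\Omega(\tilde w)\ln|\tilde w^\top\tilde x|,\qquad[\Omega]_k:=\sup_{\|u\|\le1}\|u^\top\Omega\|_{L_k(G)}.$$

**Lemma 3.3.** *Let $\Omega$ be even, with mean zero and $[\Omega]_2<\infty$. Let $\|\mathcal U\|_\infty\le1$ and $\eta\in(0,1)$. Draw $\tilde w,\tilde w'\sim G$ and $\ln t$ uniform on $[\ln\eta,-\ln\eta]$, all independently, and set*

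$$p(\tilde z):=2\ln(1/\eta)\;\mathbb E\Big[\mathcal U(\tilde w)^\top\Omega(\tilde w')\ \Big|\ \frac{\tilde w+t\tilde w'}{\sqrt{1+t^2}}=\tilde z\Big].$$

*Then $\|p\|_{L_k(G)}\le2\ln(1/\eta)[\Omega]_k$ for every $k\ge1$, and for every $x\in\mathbb R^d$,*

$$\Big|H_p(x)-\tfrac12\mathbb E\,\mathcal U(\tilde w)^\top J_\Omega(x)\operatorname{sgn}(\tilde w^\top\tilde x)\Big|\le\sqrt\eta\,[\Omega]_2.$$

Only one-dimensional marginals of $\Omega$ enter, which is why the dimension can disappear. The problem now reduces to representing the identity map in two ways. Below, $H_\Psi$ is defined coordinatewise for $\Psi:\mathbb R^{d+1}\to\mathbb R^d$.

**Lemma 3.4.** *Let $\epsilon\le1\le M$ and $q\in[0,1]$. Suppose $\Omega$ is even with mean zero, $[\Omega]_k+[\Psi]_k\le Mk^q$ for all $k\ge2$, and*

$$\|J_\Omega(x)-x\|\le\epsilon/4,\qquad\|H_\Psi(x)-x\|\le\epsilon/4\qquad\text{for all }x\in X.$$

*Then $\Lambda(X,\epsilon)\le CM\ln^{1+q}(eM/\epsilon)$.*

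### 3.2 Three representations of the identity

**Lemma 3.5.** *The hypotheses of Lemma 3.4 can be met with the following parameters.*

1. *$X=\mathbb B_1^d$: $\ q=0$ and $M=C\sqrt d\,e^d$.*
2. *$X=\mathbb B_R^d$ and $\epsilon\le\min\{1,R\}$: $\ q=1$ and $M=C_R\epsilon^{-\gamma}$.*
3. *$X=\mathbb S^{d-1}$: $\ q=1/2$ and $M=C$.*

If $\Omega$ is $w$ times a function of $b$, then $J_\Omega(x)$ is $x$ times a function of $\|x\|$, and likewise for $H_\Psi$. On the sphere this radial factor is a constant. On the ball it must be made nearly constant over $[0,R]$, and the cost of doing so is $\epsilon^{-\gamma}$.

## 4 LOWER BOUNDS

### 4.1 A logarithm via Riesz products

Let $d=2$. For a finite measure $\mu$ on the unit disc, write $\mu^\sharp(\tilde w):=\mu\{x:\tilde w^\top\tilde x\ge0\}$, so that $\int H_p\,\mathrm d\mu=\mathbb E\,p\mu^\sharp$. For real $\mu$, the transport $\mathcal T=(0,\operatorname{sgn}((x_2\mu)^\sharp),0)$ has $\int F_{\mathcal T}\,\mathrm d\mu=\mathbb E|(x_2\mu)^\sharp|$. Hence

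$$\mathbb E|(x_2\mu)^\sharp|\le\Lambda(\mathbb B_1^2,\epsilon)\,\mathbb E|\mu^\sharp|+\epsilon\|\mu\|_{\rm TV}.\tag{4.1}$$

What is needed is a signed measure which is small on a typical half-plane, but stops being small when multiplied by $x_2$.

The boundary of the half-plane is the line $x_1=t+sx_2$, where $s:=-w_2/w_1$ and $t:=-b/w_1$. The pair $(s,t)$ has density $(2\pi)^{-1}(1+s^2+t^2)^{-3/2}$. Fix a smooth $\chi:\mathbb R^2\to[0,1]$ which equals $1$ on $[0,1/8]^2$ and vanishes outside $[-1/4,1/4]^2$. The first lemma realizes plane waves in $(s,t)$, and shows that multiplication by $x_2$ reads off their slope.

**Lemma 4.2.** *For $|h|\le1/4$ and $|\tau|\ge1$, let $e_{h,\tau}:=\operatorname{sgn}(w_1)\chi(s,t)e^{i\tau(t+hs)}$. There is a complex measure $\mu_{h,\tau}$ on the unit disc with $\|\mu_{h,\tau}\|_{\rm TV}\le C|\tau|$ and*

$$\mathbb E\big|\mu_{h,\tau}^\sharp-e_{h,\tau}\big|+\mathbb E\big|(x_2\mu_{h,\tau})^\sharp-h\,e_{h,\tau}\big|\le C|\tau|^{-1/2}.$$

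The second lemma combines plane waves at $n$ scales. Here $\|\cdot\|_1$ refers to the uniform probability measure on $[0,2\pi]^2$.

**Lemma 4.3.** *For every $n\ge1$ there are real trigonometric polynomials*

$$U=\sum c_{k,l}\,e^{i(ks+lt)},\qquad W=\sum\frac kl\,c_{k,l}\,e^{i(ks+lt)},$$

*with integer frequencies satisfying $0<|l|\le C^n$ and $|k|\le|l|/4$, such that $\|U\|_1\le2$ and $\|W\|_1\ge(n-2)/8$.*

### 4.2 A power law via analyticity

In high dimension, suitable averages of $H_p$ at radius $r$ are close to an analytic function of $\lambda=r^{-2}$. The Gaussian tail of the bias keeps this function bounded almost up to the line $\Re\lambda=-1$. A linear target corresponds to $\lambda^{-1/2}$, which has a singularity inside that half-plane. The next lemma quantifies the conflict.

**Lemma 4.4.** *Let $M\ge1$ and $\eta\in(0,1/4]$. Suppose $\|p\|_\infty\le M$ and $|H_p(x)-x_1/2|\le\epsilon$ on $\mathbb B_R^d$. Then*

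$$M\ge c_R\,\eta^{C_R}\Big[\sqrt d\,\big(\epsilon+Me^{-d\eta^2/16}\big)\Big]^{-\gamma_\eta},$$

*where*

$$\gamma_\eta:=\frac{\arcsin\xi_\eta}{\arccos\xi_\eta},\qquad\xi_\eta:=\frac{(1-\eta)^3R^2}{(1-\eta)^3R^2+1+\eta}.$$

## 5 OPEN PROBLEMS

Part 3 of Theorem 1.4 has no matching lower bound, since the construction in Section 4.1 uses a flat disc. Does the price on the sphere stay bounded as $\epsilon\to0$? The logarithmic factors in part 2 are also undetermined.

The results here concern representation. It would be interesting to know whether gradient descent on the biases finds a solution which moves as little, and whether the rotation can be applied layer by layer in a deep network with normalized activations.

## A DEFERRED PROOFS

**Proof of Lemma 2.1.** Put $\rho:=B/(\alpha\sqrt m)$ and $u_j:=s_j\tilde v_j/\rho$. Define $\Phi(\tilde w):\mathbb R^{d+1}\to L_2(P)$ by $u\mapsto u^\top\tilde x\,\mathbb 1[\tilde w^\top\tilde x\ge0]$, and write $\Phi_j:=\Phi(\tilde w_j)$. These operators have Hilbert–Schmidt norm at most $\sqrt2$.

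Since $|\sigma(z+u)-\sigma(z)-u\mathbb 1[z\ge0]|\le|u|\mathbb 1[|z|\le|u|]$, every $f_{\tilde v}\in\mathcal N(B)$ satisfies, pointwise,

$$\Big|f_{\tilde v}-f_0-\frac Bm\sum_j\Phi_ju_j\Big|\le\sqrt2\,B\,I,\qquad I(x):=\frac1m\sum_j\mathbb 1\big[|\tilde w_j^\top\tilde x|\le\rho\|\tilde x\|\big].$$

The function $I$ does not depend on $\tilde v$. At each $x$ its mean is at most $\rho$ and its variance at most $1/m$, so $\mathbb E\|I\|_{L_2(P)}\le\rho+m^{-1/2}$.

The sets $\{m^{-1}\sum_j\Phi_ju_j:\|u_j\|\le1\}$ and $\mathcal K$ are bounded and convex. Their Hausdorff distance is therefore the largest difference of their support functions,

$$D:=\sup_{\|g\|_{L_2(P)}\le1}\Big|\frac1m\sum_j\|\Phi_j^*g\|-\mathbb E\|\Phi^*g\|\Big|.$$

Let $z_j\in\mathbb R$ and $Z_j\in\mathbb R^{d+1}$ be independent standard Gaussians. Apply symmetrization, dropping the absolute value at the cost of a factor $2$ because $g=0$ is allowed. Then apply the Sudakov–Fernique comparison, using $\big|\|a\|-\|a'\|\big|\le\|a-a'\|$. This gives

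$$\mathbb ED\le\frac Cm\mathbb E\sup_g\sum_jz_j\|\Phi_j^*g\|\le\frac Cm\mathbb E\sup_g\sum_jZ_j^\top\Phi_j^*g=\frac Cm\mathbb E\Big\|\sum_j\Phi_jZ_j\Big\|_{L_2(P)}\le\frac C{\sqrt m}.$$

Changing one $\tilde w_j$ changes $D$ and $\|I\|_{L_2(P)}$ by at most $C/m$, so McDiarmid's inequality completes the proof. For $\mathcal N_0$, restrict $\Phi$ to the last coordinate. □

**Proof of Lemma 3.3.** Let $Y:=\mathcal U(\tilde w)^\top\Omega(\tilde w')$. Conditioning on $\tilde w$ shows that $\|Y\|_{L_k}\le[\Omega]_k$ and $\mathbb E[Y\mid\tilde w]=0$. The vector $(\tilde w+t\tilde w')/\sqrt{1+t^2}$ has law $G$, so Jensen's inequality gives the bound on $p$.

Put $S:=\tilde w^\top\tilde x$ and $S':=\tilde w'^\top\tilde x$. Since $\mathbb EY=0$,

$$2H_p(x)=\mathbb E\,Y\int_\eta^{1/\eta}\operatorname{sgn}(S+tS')\,\frac{\mathrm dt}t.$$

The reflection $\tilde w'\mapsto-\tilde w'$ preserves both $Y$ and the joint law, so the sign may be replaced by eq. (3.2). Let $Z:=\ln|S|-\ln|S'|$, and let $\bar Z$ be $Z$ clipped to $[\ln\eta,-\ln\eta]$. Then

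$$2H_p(x)=\mathbb E\,Y\operatorname{sgn}(S)\big(\ln(1/\eta)+\bar Z\big).$$

The ratio $S/S'$ is standard Cauchy, so $\Pr[|Z|>u]\le2e^{-u}$ and $\|Z-\bar Z\|_{L_2}\le2\sqrt\eta$. Replacing $\bar Z$ by $Z$ thus costs at most $2\sqrt\eta\,[\Omega]_2$. The terms $\ln(1/\eta)$ and $\ln|S|$ then contribute zero, because $\mathbb E[Y\mid\tilde w]=0$. The remaining term is

$$-\mathbb E\,Y\operatorname{sgn}(S)\ln|S'|=\mathbb E\,\mathcal U(\tilde w)^\top J_\Omega(x)\operatorname{sgn}(S).\qquad\square$$

**Proof of Lemma 3.4.** Given $\mathcal T=(\mathcal U,p_0)$ with $\|\mathcal T\|_\infty\le1$, take $p$ from Lemma 3.3 with $\eta:=(\epsilon/(8M))^2$, and set

$$\bar p:=p_0+\tfrac12(\mathbb E\,\mathcal U)^\top\Psi+p.$$

By eq. (3.1), $|H_{\bar p}-F_{\mathcal T}|\le\epsilon/8+\epsilon/8+\epsilon/4=\epsilon/2$ on $X$. With $\ell:=\ln(eM/\epsilon)$, also $\|\bar p\|_{L_k(G)}\le N_k:=CMk^q\ell$ for $k\ge2$.

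Now set $\bar p$ to zero wherever $|\bar p|>eN_k$. This changes $H_{\bar p}$ by at most

$$\mathbb E|\bar p|\,\mathbb 1[|\bar p|>eN_k]\le N_ke^{1-k},$$

which is at most $\epsilon/2$ when $k$ is a large constant multiple of $\ell$. The truncated function is bounded by $CM\ell^{1+q}$. □

**Proof of Lemma 3.5.** In each case $\Omega$ is odd in $w$ and odd in $b$, and is therefore even with mean zero.

*Part 1.* Let $\psi(w):=c_d\,w\,\mathbb 1[\|w\|^2\le d]$, with $c_d$ chosen so that $\mathbb E\,\psi(w)w^\top=I$. The number $1/c_d=d^{-1}\mathbb E\|w\|^2\mathbb 1[\|w\|^2\le d]$ is positive and tends to $1/2$, so $\|\psi\|_\infty\le C\sqrt d$. For $\|x\|\le1$, we have $|w^\top x|\le\sqrt d$ on the support of $\psi$.

Take $\Psi:=\psi(w)\mathbb 1[b^2\le d]/\phi(b)$. Then $H_\Psi(x)=\mathbb E\,\psi(w)(\sqrt d+w^\top x)=x$.

For $\Omega$, recall the classical logarithmic potential

$$\int_{-\varrho}^{\varrho}\frac{b\,\ln|y+b|}{\sqrt{\varrho^2-b^2}}\,\mathrm db=\pi y,\qquad|y|\le\varrho.$$

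Averaging over $\varrho^2\in[d,2d]$ gives $\int g(b)\ln|y+b|\,\mathrm db=y$ for $|y|\le\sqrt d$, where

$$g(b):=\frac{2b}{\pi d}\Big(\sqrt{(2d-b^2)_+}-\sqrt{(d-b^2)_+}\Big),\qquad|g|\le1.$$

Hence $\Omega:=-\psi(w)g(b)/\phi(b)$ has $J_\Omega(x)=\mathbb E\,\psi(w)w^\top x=x$. Both $\Omega$ and $\Psi$ vanish for $b^2>2d$, so both are bounded by $C\sqrt d\,e^d$.

*Part 2.* For complex $a$ with $\Re a>0$, define

$$\Omega_a:=-\sqrt a\;w\,b\;e^{(1-a)b^2/2},\qquad\Psi_a:=\sqrt{2\pi}\;w\;e^{(1-a)b^2/2}.$$

With $r:=\|x\|$, these satisfy

$$J_{\Omega_a}(x)=\frac{x}{1+ar^2},\qquad H_{\Psi_a}(x)=\frac{x}{\sqrt{1+ar^2}}.\tag{A.1}$$

By analyticity it suffices to check real $a>0$. For the second identity, Gaussian integration by parts gives

$$H_{\Psi_a}(x)=\mathbb E\,w\int_{-w^\top x}^\infty e^{-ab^2/2}\,\mathrm db=x\,\mathbb E\,e^{-a(w^\top x)^2/2}=x(1+ar^2)^{-1/2}.$$

For the first, $J_{\Omega_a}(x)=\mathbb E\,wb\ln|w^\top x+b|$ with $b\sim\mathcal N(0,1/a)$. The variable $Z:=(w^\top x+b)/\sqrt{r^2+1/a}$ is standard Gaussian, and $\mathbb E[wb\mid Z]=x(Z^2-1)/(1+ar^2)$. The identity follows from $\mathbb E(Z^2-1)=0$ and $\mathbb E(Z^2-1)\ln|Z|=1$.

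The next step mixes these functions along the line $\Re a=1$, where

$$[\Omega_a]_k+[\Psi_a]_k\le C|a|^{1/2}k.\tag{A.2}$$

Choose $\nu>0$ with $2e^{-\nu\arccos\xi}=\epsilon/(4R)$. Because $\cosh$ is even, $z\mapsto\cosh(\nu\arccos z)$ is analytic on $\mathbb C\setminus(-\infty,-1]$. Its modulus is at most $e^{\nu\pi/2}$ on $\Re z\ge0$, and at most $1$ on $[1,\infty)$. Define

$$\mathcal E(\lambda):=\frac{\cosh\big(\nu\arccos(\xi(1+\lambda))\big)}{\cosh(\nu\arccos\xi)}\cdot\frac2{2+\lambda}.$$

Then $\mathcal E(0)=1$, and since $\xi(1+R^{-2})=1$,

$$|\mathcal E(\lambda)|\le\frac{\epsilon}{4R}\quad\text{for }\lambda\ge R^{-2},\qquad|\mathcal E(\lambda)|\le\frac{4e^{\nu\arcsin\xi}}{|2+\lambda|}=\frac{C_R\epsilon^{-\gamma}}{|2+\lambda|}\quad\text{for }\Re\lambda\ge-1.$$

On the line $a=1+iy$, let $\mathrm d\kappa:=\mathcal E(-a)\,\mathrm dy/(2\pi a)$. As $|2-a|=|a|$ there, $\int|a|^{1/2}\,\mathrm d|\kappa|\le C_R\epsilon^{-\gamma}$. The residue theorem, applied to $\mathcal E(\lambda)/(\lambda(1-r^2\lambda))$ on the half-plane $\Re\lambda>-1$, gives

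$$\int\frac{\mathrm d\kappa(a)}{1+ar^2}=1-\mathcal E(r^{-2}).$$

This is within $\epsilon/(4R)$ of $1$ for $0<r\le R$. The same is true of $\int(1+ar^2)^{-1/2}\,\mathrm d\kappa(a)$, because

$$(1+ar^2)^{-1/2}=\frac2\pi\int_0^{\pi/2}\frac{\mathrm d\theta}{1+ar^2\sin^2\theta}.$$

By eqs. (A.1) and (A.2), $\Omega:=\Re\int\Omega_a\,\mathrm d\kappa$ and $\Psi:=\Re\int\Psi_a\,\mathrm d\kappa$ have the required properties.

*Part 3.* Take $\Psi:=\sqrt{4\pi}\,w$, so that $H_\Psi(x)=x$ on the sphere by eq. (A.1). Take $\Omega:=-w\operatorname{sgn}(b)/c_1$, where

$$c_1:=\mathbb E\,w_1\operatorname{sgn}(b)\ln|w_1+b|=\frac12\mathbb E\,|w_1|\ln\frac{|w_1|+|b|}{\big||w_1|-|b|\big|}\in(0,\infty).$$

Rotational invariance gives $J_\Omega(x)=x$ on the sphere. All marginals are Gaussian, so $[\Omega]_k+[\Psi]_k\le C\sqrt k$. □

**Proof of Lemma 4.2.** For fixed $y$, Fourier inversion in $s$ gives

$$\chi(s,y-hs)=\int\hat\chi(\zeta,y)e^{i\zeta s}\,\mathrm d\zeta.$$

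The function $\hat\chi$ vanishes for $|y|\ge1/2$, and $|\hat\chi|+|\partial_y\hat\chi|\le C(1+|\zeta|)^{-3}$ uniformly in $h$ and $y$.

For $|\zeta|\le|\tau|/4$, let $\mu_\zeta$ be the measure on the line $x_2=h+\zeta/\tau$ with density $-\partial_{x_1}\big[e^{i\tau x_1}\hat\chi(\zeta,x_1)\big]$. It is supported in $[-1/2,1/2]^2$. Set $\mu_{h,\tau}:=\int_{|\zeta|\le|\tau|/4}\mu_\zeta\,\mathrm d\zeta$, which has total variation at most $C|\tau|$.

The half-plane meets this line in a ray with endpoint $x_1=t+s(h+\zeta/\tau)$ and direction $\operatorname{sgn}(w_1)$. Therefore

$$\mu_\zeta^\sharp=\operatorname{sgn}(w_1)\,e^{i\tau(t+hs)}\,e^{i\zeta s}\,\hat\chi\big(\zeta,\ t+hs+s\zeta/\tau\big).$$

In the integral over $\zeta$, deleting the shift $s\zeta/\tau$ costs at most $C\min\{1,|s/\tau|\}\le C|s/\tau|^{1/2}$. Extending the integral to all $\zeta$ costs at most $C/|\tau|$, and the result is $e_{h,\tau}$. Since $s$ is Cauchy, $\mathbb E|s|^{1/2}<\infty$, which bounds the first error. The second follows from

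$$\big|(x_2\mu_{h,\tau})^\sharp-h\mu_{h,\tau}^\sharp\big|\le\int_{|\zeta|\le|\tau|/4}|\zeta/\tau|\,|\mu_\zeta^\sharp|\,\mathrm d\zeta\le C/|\tau|.\qquad\square$$

**Proof of Lemma 4.3.** Two classical inequalities for a univariate trigonometric polynomial $g$ are used (DeVore & Lorentz, 1993).

- (Bernstein.) If $g$ has degree at most $D$, then $\|g'\|_1\le D\|g\|_1$.
- (Bohr–Favard.) If all frequencies of $g$ have modulus at least $D\ge1$, then $\|g\|_1\le\frac\pi{2D}\|g'\|_1$.

Fejér kernels are nonnegative, have mean $1$, and concentrate as their order grows. So there is one, $\Gamma$, for which $\sqrt\Gamma$ has mean below $1/10$. By uniform approximation, there is a trigonometric polynomial $Q\ge\sqrt\Gamma$ with mean at most $1/9$. Let $N$ bound both degrees, so that $|\Gamma-1|\le N$, and let $K:=128N^2$. Define

$$\varphi_j:=K^j\big(8t+(-1)^js\big),\qquad U_j:=\prod_{i=1}^j\Gamma(\varphi_i),\qquad D_j:=U_j-U_{j-1}=U_{j-1}\big(\Gamma(\varphi_j)-1\big),$$

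with $U_0=1$, and set $U:=U_n-1=\sum_{j=1}^nD_j$.

*Frequencies.* The frequencies of $D_j$ are $(k,l)=\sum_{i\le j}n_iK^i((-1)^i,8)$, with $|n_i|\le N$ and $n_j\ne0$. Since $\sum_{i<j}|n_i|K^i\le K^j/3$,

$$|l|\ge\tfrac{16}3|n_j|K^j,\qquad|k|\le\tfrac43|n_j|K^j\le|l|/4.$$

The same estimate shows that $\sum_in_iK^i=0$ forces every $n_i=0$. Hence the mean of a product $\prod_ig_i(\varphi_i)$, with each $g_i$ of degree at most $N$, is the product of the means. In particular $\|U_j\|_1=1$ and $\|U\|_1\le2$.

*Main term.* For $i<j$,

$$\min\{U_i,U_j\}\le\sqrt{U_iU_j}\le U_i\prod_{i<i'\le j}Q(\varphi_{i'}),$$

and the right side has mean at most $9^{i-j}$. Nonnegative numbers satisfy $|\sum_j\pm a_j|\ge\sum_ja_j-2\sum_{i<j}\min\{a_i,a_j\}$, so $\|\sum_{j=1}^n(-1)^jU_j\|_1\ge3n/4$. With $h_j:=(-1)^j/8$,

$$\sum_{j=1}^nh_jD_j=\frac14\sum_{j=1}^n(-1)^jU_j+\frac{1-(-1)^nU_n}8,$$

which therefore has norm at least $3n/16-1/4$.

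*Error term.* Write $W=\sum_jW_j$, where $W_j$ is obtained from $D_j$ by multiplying each coefficient by $k/l$. Then $W_j$ is real and $\partial_tW_j=\partial_sD_j$. Since $(\partial_s-h_j\partial_t)\varphi_j=0$,

$$\partial_t(W_j-h_jD_j)=\big(\Gamma(\varphi_j)-1\big)(\partial_s-h_j\partial_t)U_{j-1}.$$

The degrees of $U_{j-1}$ in $s$ and $t$ are at most $2NK^{j-1}$ and $16NK^{j-1}$. By Bernstein's inequality, the right side has norm at most $4N^2K^{j-1}$. The Bohr–Favard inequality in $t$ then gives $\|W_j-h_jD_j\|_1\le2\pi N^2/K\le1/16$. Summing over $j$ yields $\|W\|_1\ge n/8-1/4$. □

**Proof of Lemma 4.4.** Set

$$\varrho:=1-\eta,\qquad\lambda_0:=\varrho^2,\qquad\lambda_1:=\frac{1+\eta}{\varrho R^2},$$

so that $\xi_\eta=\lambda_0/(\lambda_0+\lambda_1)$. Define

$$A(\lambda):=\sqrt{\frac{2d}\pi}\;\mathbb E\Big[p(\tilde w)\,\frac{w_1}{\|w\|}\exp\Big(-\frac{d\lambda b^2}{2\|w\|^2}\Big)\mathbb 1\big[\|w\|^2\ge\varrho d\big]\Big].$$

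On $\Re\lambda\ge-\lambda_0$, the exponential has modulus at most $e^{\varrho b^2/2}$, whose mean is $\eta^{-1/2}$. Also $\mathbb E[|w_1|/\|w\|]\le d^{-1/2}$. So $A$ is continuous on this half-plane, analytic inside it, and bounded by $M/\sqrt\eta$.

Now let $\lambda\ge(1+\eta)/R^2$ be real, and put $x:=g/\sqrt{d\lambda}$ with $g\sim\mathcal N(0,I_d)$. Then

$$\mathbb E_g\,g_1\mathbb 1[\tilde w^\top\tilde x\ge0]=\frac{w_1}{\|w\|}\,\phi\Big(\frac{b\sqrt{d\lambda}}{\|w\|}\Big),\qquad2\sqrt d\;\mathbb E_g\,g_1\frac{x_1}2=\lambda^{-1/2}.$$

Without its indicator, $A(\lambda)$ would thus equal $2\sqrt d\,\mathbb E_g\,g_1H_p(x)$. The events $\|w\|^2<\varrho d$ and $\|x\|>R$ each have probability at most $e^{-d\eta^2/8}$, by chi-square tail bounds. Since $|H_p|\le M$ everywhere, Cauchy–Schwarz gives

$$|A(\lambda)-\lambda^{-1/2}|\le\beta:=C_R\sqrt d\,\big(\epsilon+Me^{-d\eta^2/16}\big).$$

To remove the branch point of $\lambda^{-1/2}$, use its homogeneity and define $D(\lambda):=A(\lambda)-\sqrt\varrho\,A(\varrho\lambda)$. Then $|D|\le2M/\sqrt\eta$ on $\Re\lambda\ge-\lambda_0$, and $|D|\le2\beta$ on $[\lambda_1,\infty)$.

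The substitution $\lambda=(\lambda_0+\lambda_1)\sin u-\lambda_0$ maps the strip $0\le\Re u\le\pi/2$ into this half-plane. It maps the right edge into $[\lambda_1,\infty)$, and the segment $[\arcsin\xi_\eta,\pi/2]$ onto $[0,\lambda_1]$. With $\omega:=\frac2\pi\arcsin\xi_\eta$, Hadamard's three lines theorem gives

$$|D(\lambda)|\le2\beta^\omega(M/\sqrt\eta)^{1-\omega}\qquad\text{for }\lambda\in[0,\lambda_1].$$

(If $\beta>M/\sqrt\eta$, this already follows from the bound on the half-plane.) The series $\sum_{k\ge0}\varrho^{k/2}D(\varrho^k\lambda_1)$ telescopes to $A(\lambda_1)$, and so

$$\lambda_1^{-1/2}-\beta\le\frac4\eta\,\beta^\omega\Big(\frac M{\sqrt\eta}\Big)^{1-\omega}.$$

If $\beta\le\lambda_1^{-1/2}/2$, solve for $M$, using $\omega/(1-\omega)=\gamma_\eta$ and $1-\omega\ge\frac2\pi\arccos\xi$. Otherwise $\beta\ge c_R$, and the claim follows from $M\ge1$. □

**Proof of Theorem 1.4.** Lemmas 3.4 and 3.5 give the upper bounds $C^dL$, $C_R\epsilon^{-\gamma}L^2$ and $CL^{3/2}$. For the lower bounds, note that $\Lambda(\mathbb B_R^d,\epsilon)$ is nondecreasing in $d$. Indeed, a transport extends trivially to more coordinates, and any $H_p$ restricts to a coordinate subspace by integrating the unused coordinates out of $p$.

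*The lower bound in part 1.* It suffices to take $d=2$. With the coefficients of Lemma 4.3, $\Sigma:=\sum|c_{k,l}|\le C^n$, since each $|c_{k,l}|\le2$. Let $\tau_0:=16\pi\lceil1+\Sigma^2\rceil$ and

$$\mu:=\Re\sum c_{k,l}\;\mu_{k/l,\;\tau_0l}.$$

By Lemma 4.2, $\|\mu\|_{\rm TV}\le C_1^n$ for an absolute constant $C_1>1$. Up to errors of at most $C\Sigma\tau_0^{-1/2}\le C$ in $L_1(G)$, the functions $\mu^\sharp$ and $(x_2\mu)^\sharp$ equal $\operatorname{sgn}(w_1)\chi(s,t)$ times $U(\tau_0s,\tau_0t)$ and $W(\tau_0s,\tau_0t)$, respectively.

The squares $[0,1/8]^2$ and $[-1/4,1/4]^2$ consist of whole periods, and the density of $(s,t)$ is bounded above and below on them. Hence $\mathbb E|\mu^\sharp|\le C$ and $\mathbb E|(x_2\mu)^\sharp|\ge cn-C$. Taking $n:=\lfloor L/\ln C_1\rfloor$ in eq. (4.1) gives $\Lambda(\mathbb B_1^2,\epsilon)\ge cL-C$, which suffices for small $\epsilon$.

*The lower bound in part 2.* The constant transport $\mathcal T=(e_1,0)$ computes $x_1/2$. Let $p$ approximate it to accuracy $\epsilon$, and put $M:=\max\{1,\|p\|_\infty\}$. Take $\eta:=1/L$ and $d:=\lceil16(1+\gamma)L^3\rceil$. If $M\ge\epsilon^{-\gamma}$ there is nothing to prove. Otherwise $Me^{-d\eta^2/16}\le\epsilon$. Since $\gamma-C_R\eta\le\gamma_\eta\le\gamma$, Lemma 4.4 gives $M\ge c_RL^{-C_R}\epsilon^{-\gamma}$. For small $\epsilon$ this exceeds $1$, so it bounds $\|p\|_\infty$. Larger $d$ follow by monotonicity.

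*The dependence on $d$ in part 1.* Repeat the last argument with $R=1$, $\eta=1/4$ and $\epsilon=e^{-d/512}$. Either $M\ge e^{d/512}$, or the bracket in Lemma 4.4 is at most $2\sqrt d\,e^{-d/512}$. In both cases $\Lambda(\mathbb B_1^d,\epsilon)\ge e^{cd}$ for large $d$, while $L=d/512$.

*The case $d=1$.* The threshold $t:=-b/w$ is standard Cauchy and independent of $\operatorname{sgn}w$. Hence $F:=F_{\mathcal T}$ is $2$-Lipschitz on $[-1,1]$, where it is also bounded by $\sqrt2$. The function

$$p:=2F(-1)+2\pi(1+t^2)F'(t)\,\mathbb 1[w>0,\ |t|\le1]$$

is bounded by an absolute constant, and $H_p(x)=F(-1)+\int_{-1}^xF'=F(x)$. □

**Proof of Theorem 1.5.** Apply Lemma 2.1 to $\mathcal N(B)$ and to $\mathcal N_0(MB)$, each with failure probability $\delta/2$. Both are compared with sets centered at the same $f_0$. Up to the error $\Delta$, it therefore suffices to compare $B\mathcal K$ with $MB\mathcal K_0$.

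If $M>\Lambda(X,\epsilon)$, every element of $\mathcal K$ is within $\epsilon$ of $M\mathcal K_0$ uniformly on $X$, and hence in $L_2(P)$.

If $M<\Lambda(X,\epsilon)$, some $F\in\mathcal K$ has uniform distance at least $\epsilon$ from the convex set $M\mathcal K_0$. All these functions are continuous on $X$. The Hahn–Banach theorem gives a signed measure $\mu$ on $X$ with $\|\mu\|_{\rm TV}=1$ and $\int(F-H)\,\mathrm d\mu\ge\epsilon$ for all $H\in M\mathcal K_0$. With $P:=|\mu|$, it follows that $\|F-H\|_{L_2(P)}\ge\epsilon$ for all such $H$. □
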